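\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,booktabs,array}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\range}{\operatorname{range}}
\newtheorem{theorem}{Theorem}[section]

\title{A Short Proof of Shared Approximation and\\
Displacement Stability for Gaussian Primitives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normalized Gaussian dictionaries let several image modalities share one geometry. Cai, Jiang and Cao proved that one sequence of such dictionaries approximates all continuous and square-integrable fields and matches finitely many linear observations exactly, and that Gaussians are the envelopes least sensitive to displacement. Their construction uses narrow kernels, which calls for a lattice count, a tail estimate and a separate $L^2$ operator bound. We prove the full theorem with wide kernels instead. The normalizer then becomes asymptotically constant, and a single identity exhibits every polynomial as a limit of dictionary elements. Uniform approximation, $L^2$ approximation and exact reproduction all follow from this limit and the density of polynomials. For displacement stability we keep the classical completion of a square and obtain its inputs from one difference quotient, without a cutoff argument.
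\end{abstract}

\section{Introduction}
\label{sec:introduction}

Gaussian Primitive Fusion~\citep{cai2026gpf} represents images of different resolutions with a common set of Gaussian kernels, each divided by the sum of all kernels plus a fixed offset $\epsilon>0$. Theorem~A.1 of that paper supports this design in two ways. Its first part says that a large enough dictionary serves all modalities at once. Its second part singles out the Gaussian as the envelope that is most stable under translation. The obstacle in the first part is the normalizer. Adding a kernel changes every basis function, so the spans need not be nested, and density results for unnormalized Gaussians do not apply directly. \citet{cai2026gpf} control the normalizer by estimates: they take covariance $n^{-1}I$ on a lattice of mesh $1/n$ and show that the normalized kernels form an approximate identity.

These estimates are not needed if the covariance is $nI$. Every kernel then tends to $1$ on the unit cube, so normalization amounts in the limit to division by the number of kernels. Expressive power is retained, because the ratios of the kernels are exactly multiples of monomials in $e^{x_1/n^2},\ldots,e^{x_d/n^2}$. This paper makes three contributions:
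\begin{enumerate}[leftmargin=1.5em,topsep=2pt,itemsep=1pt]
\item We derive all the representation claims, in both function spaces, from one explicit limit.
\item We shorten the stability proof to one difference quotient and one scalar identity.
\item We show that the representation claims also hold when all kernels have any one prescribed width.
\end{enumerate}

\section{Related Work}
\label{sec:related}

\paragraph{Normalized Gaussian approximation.}
Universal approximation is classical for radial basis functions~\citep{park1991} and for normalized Gaussian units~\citep{benaim1994}. \citet{wang1992} use the Stone--Weierstrass theorem for Gaussian fuzzy basis functions, and \citet{nguyen2016} use it for softmax gates. Those two arguments have no offset in the denominator and let the dictionary depend on the target. The proof of \citet{cai2026gpf}, which treats a fixed offset and a fixed sequence of dictionaries, is the only earlier proof of the full theorem that we know. We replace its approximation step and keep its idea of passing to exact observations by perturbing a basis of responses.

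\paragraph{Flat kernels and polynomials.}
\citet{driscoll2002} showed that radial basis interpolants can converge to polynomials as the kernels flatten. \citet{platte2005} wrote sums of equally spaced Gaussians as weighted polynomials in an exponential variable, and Eq.~\eqref{eq:monomial} below is their identity in tensor-product form. \citet{calcaterra2008} proved density of Gaussian translates by taking finite differences in the center, which is also the mechanism behind Eq.~\eqref{eq:qn}. These works concern unnormalized kernels. Our observation is that the flat limit disposes of the normalizer and its offset as well.

\paragraph{Uncertainty principles.}
The stability bound is a form of the Heisenberg--Pauli--Weyl inequality, surveyed by \citet{folland1997}; a matrix version appears in \citet{hall2001}. The standard proof, going back to Weyl, pairs $x\psi$ with $\nabla\psi$ and solves a first-order equation in the case of equality. \citet{cai2026gpf} follow this route, and so do we. We evaluate the pairing through the familiar commutation rule between translation and multiplication by a coordinate, and claim no new idea for the inequality itself.

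\section{Shared Approximation and Displacement Stability}
\label{sec:proof}

Let $\Omega=[0,1]^d$. A \emph{dictionary} is a finite list of centers $p_k$ and positive-definite covariances $\Sigma_k$. For an offset $\epsilon>0$, its kernels and basis functions are
\begin{equation}
 g_k(x)=\exp\!\left[-\tfrac12(x-p_k)^\top\Sigma_k^{-1}(x-p_k)\right],
 \qquad
 \phi_k(x)=\frac{g_k(x)}{\epsilon+\sum_jg_j(x)}.
 \label{eq:basis}
\end{equation}
Its \emph{span} is the real linear span of the $\phi_k$ on $\Omega$. Channels that share a dictionary use the same $\phi_k$ with their own coefficients, so a vector-valued field counts as finitely many scalar fields. We write $X$ for either $C(\Omega)$ with the uniform norm or $L^2(\Omega)$.

\subsection{Statement}

\begin{theorem}[{\citealp[Theorem~A.1]{cai2026gpf}}]
\label{thm:main}
\leavevmode
\begin{enumerate}[leftmargin=1.5em,itemsep=3pt]
\item \textbf{Shared representation.} Fix $\epsilon>0$. One sequence of finite dictionaries, with spans $V_n$, has the following properties for both choices of $X$.
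\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item For any $f_1,\ldots,f_M\in X$, we have $\max_m\dist_X(f_m,V_n)\to0$ as $n\to\infty$.
\item Given finitely many bounded linear maps $\cH_m:X\to\R^{s_m}$, all sufficiently large $n$ satisfy $\cH_mV_n=\range\cH_m$ for every $m$. That is, every $y_m\in\range\cH_m$ equals $\cH_m\widehat f_m$ for some $\widehat f_m\in V_n$.
\end{enumerate}

\item \textbf{Displacement stability.} For a real $\psi\in H^1(\R^d)$ with $\|\psi\|_2=1$ and $\int|x|^2\psi^2\,dx<\infty$, put
\[
 \mu=\int x\,\psi^2\,dx,\qquad
 S=\int(x-\mu)(x-\mu)^\top\psi^2\,dx,\qquad
 J=\int\nabla\psi\,\nabla\psi^\top dx.
\]
The matrix $S$ is positive definite, and
\begin{equation}
 \cL(\psi):=\sup_{h\ne0}\frac{\|\psi(\cdot-h)-\psi\|_2^2}{h^\top S^{-1}h}
 =\lambda_{\max}(S^{1/2}JS^{1/2})\ge\frac14.
 \label{eq:stability}
\end{equation}
For given $\mu$ and $S$, the value $1/4$ is attained if and only if
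\begin{equation}
 \psi(x)=\pm(2\pi)^{-d/4}(\det S)^{-1/4}
 \exp\!\left[-\tfrac14(x-\mu)^\top S^{-1}(x-\mu)\right].
 \label{eq:gaussian}
\end{equation}
In particular, exactly one minimizer is nonnegative.
\end{enumerate}
\end{theorem}

The first part uses the density of polynomials in $X$, which is Weierstrass's theorem; Appendix~\ref{app:bernstein} recalls its short proof. The second part uses Plancherel's theorem.

\subsection{Shared approximation by flat kernels}
\label{sec:flat}

The $n$th dictionary has $K=(n+1)^d$ primitives, with centers in $\Omega$:
\[
 p_k=k/n,\qquad \Sigma_k=nI,\qquad k\in\{0,1,\ldots,n\}^d.
\]
We suppress the dependence of $K$, $g_k$ and $\phi_k$ on $n$. Expanding the square in $g_k(x)=\exp[-|x-k/n|^2/(2n)]$ gives
\begin{equation}
 \phi_k(x)=e^{-|k|^2/(2n^3)}\,\phi_0(x)\prod_{i=1}^d\bigl(e^{x_i/n^2}\bigr)^{k_i}.
 \label{eq:monomial}
\end{equation}
So $V_n$ contains $\phi_0$ times any polynomial of degree at most $n$ in the variables $e^{x_i/n^2}$. In particular, for a fixed polynomial $q$ and all $n\ge\deg q$, it contains
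\begin{equation}
 q_n(x)=K\phi_0(x)\;q\Bigl(n^2\bigl(e^{x_1/n^2}-1\bigr),\ldots,n^2\bigl(e^{x_d/n^2}-1\bigr)\Bigr).
 \label{eq:qn}
\end{equation}
On $\Omega$, every kernel lies between $e^{-d/(2n)}$ and $1$. Hence, uniformly on $\Omega$,
\begin{equation}
 K\phi_0=\frac{g_0}{\epsilon/K+K^{-1}\sum_jg_j}\longrightarrow1,
 \qquad\text{while}\qquad
 n^2\bigl(e^{x_i/n^2}-1\bigr)\longrightarrow x_i.
 \label{eq:limit}
\end{equation}
Thus $q_n\to q$ uniformly, and therefore in $X$. For any $f\in X$ we obtain $\limsup_n\dist_X(f,V_n)\le\|f-q\|_X$, which a suitable polynomial $q$ makes arbitrarily small. Applying this to each $f_m$ proves part~1(a).

\subsection{Exact observations}
\label{sec:observations}

Let $\cH$ be one of the maps $\cH_m$. The images of the polynomials form a dense subspace of the finite-dimensional space $\range\cH$, so they fill it. Choose polynomials $q^1,\ldots,q^r$ whose images are a basis. Since $\cH q^j_n\to\cH q^j$ and linear independence is an open condition, $\cH q^1_n,\ldots,\cH q^r_n\in\cH V_n$ are also a basis of $\range\cH$ for all large $n$. There are finitely many maps, so part~1(b) follows.

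\subsection{Proof of displacement stability}
\label{sec:stability}

For $v\ne0$ we have $v^\top Sv=\int(v^\top(x-\mu))^2\psi^2\,dx>0$, because hyperplanes are null sets. Now replace $\psi$ by $(\det S)^{1/4}\psi(\mu+S^{1/2}x)$ and $h$ by $S^{-1/2}h$. This preserves $\|\psi\|_2$ and $\cL$, turns $(\mu,S,J)$ into $(0,I,S^{1/2}JS^{1/2})$, and turns Eq.~\eqref{eq:gaussian} into $\pm(2\pi)^{-d/4}e^{-|x|^2/4}$. We may therefore assume $\mu=0$ and $S=I$.

For a unit vector $u$ and $t\ne0$, let $\Delta_t\psi=(\psi(\cdot+tu)-\psi)/t$. The Fourier multiplier of $\Delta_t$ is $(e^{\mathrm itu^\top\xi}-1)/t$, which has modulus at most $|u^\top\xi|$ and tends to $\mathrm iu^\top\xi$ as $t\to0$. Plancherel's theorem and dominated convergence give
\begin{equation}
 \|\Delta_t\psi\|_2^2\le\|\partial_u\psi\|_2^2=u^\top Ju,
 \qquad
 \Delta_t\psi\to\partial_u\psi\ \text{ in }L^2\text{ as }t\to0.
 \label{eq:quotient}
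\end{equation}
Taking the supremum over $t$ and $u$ shows that $\cL(\psi)=\lambda_{\max}(J)$.

Next take $u=e_i$, and note that $\|x_i\psi\|_2^2=S_{ii}=1$. Shifting the variable of integration gives $\langle x_i\psi,\psi(\cdot-te_i)\rangle=\langle(x_i+t)\psi,\psi(\cdot+te_i)\rangle$, that is,
\[
 \langle x_i\psi,\;\Delta_t\psi+\Delta_{-t}\psi\rangle=-\langle\psi,\psi(\cdot+te_i)\rangle.
\]
By Eq.~\eqref{eq:quotient}, the limit as $t\to0$ is $2\langle x_i\psi,\partial_i\psi\rangle=-1$. Consequently, for each $i$,
\begin{equation}
 0\le\bigl\|\partial_i\psi+\tfrac12x_i\psi\bigr\|_2^2
 =J_{ii}-\tfrac12+\tfrac14\le\cL(\psi)-\tfrac14.
 \label{eq:square}
\end{equation}
This proves Eq.~\eqref{eq:stability}. If $\cL(\psi)=1/4$, then Eq.~\eqref{eq:square} gives $\nabla\psi=-\tfrac12x\psi$. The weak gradient of $e^{|x|^2/4}\psi$ then vanishes, so this function is a constant, equal to $\pm(2\pi)^{-d/4}$ because $\|\psi\|_2=1$. Conversely, for these two functions $\psi^2$ is the standard normal density and $\nabla\psi=-\tfrac12x\psi$, so $J=\tfrac14S=\tfrac14I$ and $\cL(\psi)=1/4$. Theorem~\ref{thm:main} is proved.\qed

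\section{Discussion}
\label{sec:discussion}

\begin{table}[t]
\centering\small
\caption{Steps in the two proofs of Theorem~\ref{thm:main}.}
\label{tab:comparison}
\medskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.19\linewidth}
 >{\raggedright\arraybackslash}p{.41\linewidth}
 >{\raggedright\arraybackslash}p{.33\linewidth}@{}}
\toprule
Step & \citet[Appendix~A]{cai2026gpf} & This paper\\
\midrule
Normalizer & Lower bound by counting lattice points & All kernels tend to $1$\\
Uniform limit & Cell-average operator; three-term error bound with a tuned radius & $q_n\to q$ and density of polynomials\\
$L^2$ limit & Row and column integrals of a kernel; uniform operator bound & No separate argument\\
Observations & Perturbation of a basis & Same idea, with polynomials\\
\midrule
Formula for $\cL$ & Integral formula for a shift, Minkowski's inequality, difference quotient & Eq.~\eqref{eq:quotient}\\
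Cross term & Matrix integration by parts with a cutoff & A shift and Eq.~\eqref{eq:quotient}\\
Bound, uniqueness & Matrix-valued square; first-order equation & Same idea, with a scalar square\\
Attainment & Overlap integral of two Gaussians & $J=S/4$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Comparison of the proofs.}
Table~\ref{tab:comparison} sets the two arguments side by side. The larger saving is in the first part. Narrow kernels must be narrow enough to localize and still overlap enough to outweigh $\epsilon$, and the original estimates balance these demands. Flat kernels face no such conflict. We also construct approximants only for polynomials, so there is no operator on $L^2$ to bound. The appeal to Weierstrass's theorem costs one use of Chebyshev's inequality (Appendix~\ref{app:bernstein}), which involves neither the Gaussians nor their normalizer. In the second part the central idea is unchanged, and the saving lies in the supporting steps.

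\paragraph{Effect of the kernel width.}
Unbounded widths give the shortest proof, but they are not essential. With any fixed width, $K\phi_0$ converges to a positive continuous function, and the argument goes through with that weight (Appendix~\ref{app:width}).

\paragraph{Size of the coefficients.}
The approximants of \citet{cai2026gpf} have cell averages as coefficients and come with an explicit error bound. The coefficients in Eq.~\eqref{eq:qn} are scaled finite-difference weights, which alternate in sign and grow with $n$. The theorem allows arbitrary real coefficients and asserts no rate, so nothing in its statement is lost. For numerical use, however, the original approximants are the better choice.

\section{Conclusion}
We gave a short proof of the shared approximation and displacement stability theorem for Gaussian primitives. Flattening the kernels removes the normalizer and leaves polynomial approximation, which handles continuous fields, square-integrable fields and finite observations together. After an affine change of variables, one difference quotient supplies both the sensitivity formula and the cross term of the classical uncertainty argument.

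\begin{thebibliography}{11}

\bibitem[Bena\"im(1994)]{benaim1994}
M.~Bena\"im.
On functional approximation with normalized Gaussian units.
\emph{Neural Computation}, 6(2):319--333, 1994.

\bibitem[Bernstein(1912)]{bernstein1912}
S.~Bernstein.
D\'emonstration du th\'eor\`eme de Weierstrass fond\'ee sur le calcul des probabilit\'es.
\emph{Communications of the Kharkov Mathematical Society}, 13:1--2, 1912.

\bibitem[Cai et~al.(2026)]{cai2026gpf}
B.~Cai, X.~Jiang, and B.~Cao.
Gaussian primitive fusion for any-resolution multimodal images.
arXiv:2611.24164, 2026.

\bibitem[Calcaterra and Boldt(2008)]{calcaterra2008}
C.~Calcaterra and A.~Boldt.
Approximating with Gaussians.
arXiv:0805.3795, 2008.

\bibitem[Driscoll and Fornberg(2002)]{driscoll2002}
T.~A. Driscoll and B.~Fornberg.
Interpolation in the limit of increasingly flat radial basis functions.
\emph{Computers \& Mathematics with Applications}, 43:413--422, 2002.

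\bibitem[Folland and Sitaram(1997)]{folland1997}
G.~B. Folland and A.~Sitaram.
The uncertainty principle: A mathematical survey.
\emph{Journal of Fourier Analysis and Applications}, 3(3):207--238, 1997.

\bibitem[Hall(2001)]{hall2001}
M.~J.~W. Hall.
Exact uncertainty relations: Technical details.
arXiv:quant-ph/0103072, 2001.

\bibitem[Nguyen et~al.(2016)]{nguyen2016}
H.~D. Nguyen, L.~R. Lloyd-Jones, and G.~J. McLachlan.
A universal approximation theorem for mixture of experts models.
arXiv:1602.03683, 2016.

\bibitem[Park and Sandberg(1991)]{park1991}
J.~Park and I.~W. Sandberg.
Universal approximation using radial-basis-function networks.
\emph{Neural Computation}, 3(2):246--257, 1991.

\bibitem[Platte and Driscoll(2005)]{platte2005}
R.~B. Platte and T.~A. Driscoll.
Polynomials and potential theory for Gaussian radial basis function interpolation.
\emph{SIAM Journal on Numerical Analysis}, 43(2):750--766, 2005.

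\bibitem[Wang and Mendel(1992)]{wang1992}
L.-X. Wang and J.~M. Mendel.
Fuzzy basis functions, universal approximation, and orthogonal least-squares learning.
\emph{IEEE Transactions on Neural Networks}, 3(5):807--814, 1992.

\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section{Polynomial density and fixed widths}

\subsection{Density of polynomials}
\label{app:bernstein}

The following argument is due to \citet{bernstein1912}. Given $f\in C(\Omega)$ and $x\in\Omega$, let $Z\in\Omega$ have independent coordinates with $NZ_i\sim\operatorname{Binomial}(N,x_i)$. Then $\E f(Z)$ is a polynomial in $x$, and $\E|Z-x|^2\le d/(4N)$. For $\delta>0$, Chebyshev's inequality gives
\begin{equation}
 |\E f(Z)-f(x)|\le\sup_{|y-y'|\le\delta}|f(y)-f(y')|+\frac{d\,\|f\|_\infty}{2N\delta^2}.
\end{equation}
Choosing $\delta$ small and then $N$ large shows that polynomials are dense in $C(\Omega)$. They are dense in $L^2(\Omega)$ because $C(\Omega)$ is, and $\|\cdot\|_2\le\|\cdot\|_\infty$ on $\Omega$.

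\subsection{Kernels of a prescribed width}
\label{app:width}

This extension is not needed for Theorem~\ref{thm:main}. Fix $\sigma>0$, keep the centers $k/n$, and take $\Sigma_k=\sigma^2I$. Equation~\eqref{eq:monomial} then holds with the variables $e^{x_i/(n\sigma^2)}$ and a different positive constant. Define $q_n\in V_n$ by Eq.~\eqref{eq:qn} with $n\sigma^2$ in place of $n^2$.

Since $k/n$ lies in the cube $(k+\Omega)/(n+1)$, the average $K^{-1}\sum_jg_j(x)$ is a Riemann sum for
\begin{equation}
 a(x)=\int_\Omega e^{-|x-p|^2/(2\sigma^2)}\,dp>0.
\end{equation}
It converges uniformly in $x$, as the integrand is uniformly continuous on $\Omega\times\Omega$. Hence $q_n\to wq$ uniformly, where $w(x)=e^{-|x|^2/(2\sigma^2)}/a(x)$ is continuous and positive. Multiplication by $w$ is an isomorphism of $X$, so the functions $wq$ form a dense subspace. Using them in place of the polynomials in Sections~\ref{sec:flat} and~\ref{sec:observations} proves parts~1(a) and~1(b) for these dictionaries.

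\end{document}
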